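\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the Junta theorem for discrete and continuous models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Following Austin, Bouyrie proved a Junta theorem for products of a log-concave measure on the line satisfying a logarithmic Sobolev inequality. We give a short proof which uses no diffusion semigroup and quotes only Bonami's inequality on the Boolean cube. If $\rho$ is the logarithmic Sobolev constant, it shows that an integrable $C^1$ function $f$ is, for every $k\ge2$, within $48\sum_i\|\partial_i f\|_1/\sqrt{\rho\log k}$ in $L^1$ of a function of $k$ coordinates. The order in $k$ is optimal for the Gaussian measure, and no bound on $\|f\|_2$ is needed. Combined with the discrete logarithmic Sobolev inequalities, the same lemma covers finite product spaces and the slices of the cube.}
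\end{abstract}

\section{Introduction}

The influence of a variable measures how much a function changes when that variable alone is modified. Since the work of Kahn, Kalai and Linial \cite{KKL}, influences have been a basic tool in the study of Boolean functions, for which we refer to \cite{OD}. Call a function of at most $k$ coordinates a \textit{$k$-junta}. For $f:\{-1,1\}^n\to\{0,1\}$, the total influence $I(f)$ is the expected number of coordinates whose flip changes the value of $f$ at a uniform point. Friedgut \cite{Fri} proved the following.

\begin{theorem}
For every $\varepsilon>0$, a function $f:\{-1,1\}^n\to\{0,1\}$ is within $\varepsilon$ in $L^1$ of an $e^{O(I(f)/\varepsilon)}$-junta.
\end{theorem}

This was extended to products of graphs by Sachdeva and Tulsiani \cite{ST}, to real-valued functions on the cube by Feldman and Vondr\'ak \cite{FV}, and to the slices of the cube by Wimmer \cite{Wim} and Filmus \cite{Fil}. On $(\R^n,\mu^{\otimes n})$ one works with the \textit{geometric influences} of Keller, Mossel and Sen \cite{KMS}, which for a function are
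\[
I_j(f)=\|\partial_jf\|_{L^1(\mu^{\otimes n})},\qquad I(f)=\sum_{j=1}^n I_j(f).
\]
Here $f$ is assumed \textit{regular}, meaning locally absolutely continuous on almost every line parallel to an axis. This includes $C^1$ and locally Lipschitz functions. Austin \cite{Aus} obtained a Junta theorem for these influences on the torus, and Bouyrie \cite{Bou} carried his method over to log-concave measures. Our purpose is to give a simpler proof of Bouyrie's theorem \cite[Theorems 1.2 and 5.1]{Bou}, in the following stronger form.

\begin{theorem}\label{main}
Let $d\mu=e^{-v}dx$ be a probability measure on $\R$ and let $\rho>0$. Assume that either
\begin{itemize}
\item[(i)] $v$ is $C^2$ and $v''\ge\rho$, or
\item[(ii)] $v:\R\to\R$ is convex and $\rho\,\Ent_\mu(h^2)\le2\int h'^2\,d\mu$ for all bounded Lipschitz $h$.
\end{itemize}
Then for every regular $f\in L^1(\mu^{\otimes n})$ and every $k\ge2$ there is a $k$-junta $g$ with
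\[
\|f-g\|_{L^1(\mu^{\otimes n})}\le\frac{48\,I(f)}{\sqrt{\rho\log k}}.
\]
In particular, $\lceil\exp(48^2I(f)^2/(\rho\varepsilon^2))\rceil$ coordinates suffice for an error $\varepsilon>0$.
\end{theorem}

The inequality in (ii) is the usual equivalent form of the hypercontractivity assumed in \cite{Bou}. The bound on the number of coordinates in \cite[Theorem 5.1]{Bou} has an extra logarithmic factor in the exponent, which involves $\|f\|_2$. It is also printed with $I(f)$ in place of $I(f)^2$. That is a slip: the printed bound fails when $f$ and $\varepsilon$ are multiplied by a large constant, and the proof given there produces the square. We check in Section~\ref{sec:cont} that the order of our bound is optimal.

The proofs of \cite{Aus,Bou}, like their noncommutative extension \cite{RWZ}, regularize $f$ by a semigroup and follow its derivatives along the flow. For the theorem above, \cite{Bou} needs the hypercontractivity of the diffusion, its spectral gap, the commutation of the semigroup with the gradient, a reverse Poincar\'e inequality, and an $L^1$ estimate of Ledoux for $f-P_tf$. We use none of these. We apply hypercontractivity to the martingale differences of a function instead of its derivatives, so that the noise does not have to respect the differential structure. We can then take the most elementary noise, which resamples the binary digits of each coordinate. Its hypercontractivity is Bonami's inequality, and the rest is calculus in one variable. The $L^2$ norm disappears because the argument is run on the bounded functions $e^{\mathrm{i}\xi f}$.

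Several of these ingredients are borrowed. Applying a logarithmic Sobolev inequality to martingale differences is the idea of Falik and Samorodnitsky \cite{FS} and Rossignol \cite{Ros}, and inequality \eqref{L2} below is in substance their argument, as used for juntas in \cite{ST}. Coding a continuous variable by its digits goes back to \cite{BKKKL}; see also \cite{Fri04,Kel}. The closest use of such a reduction is in \cite{KMS}, where it is combined with isoperimetry on the line. In the Gaussian case it yields there a Junta theorem for monotone sets, under a bound on $\sum_jI_j\sqrt{\log(1/I_j)}$ instead of $\sum_jI_j$. Writing $|z|$ as an average of the functions $1-\cos\xi z$ is a classical device; see \cite{Sch}.

Section~\ref{sec:frame} sets up the framework and proves the lemma common to all the models. Sections~\ref{sec:prod} and~\ref{sec:slice} deduce the two discrete theorems of \cite{Bou}, and Section~\ref{sec:cont} treats the continuous case. The proof of Theorem~\ref{main} consists of Section~\ref{sec:frame} and Section~\ref{sec:cont} up to Lemma~\ref{tail}, and does not use the discrete sections.

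\section{Framework}\label{sec:frame}

\subsection{The setting}

Let $\nu$ be a probability measure on a space with $n$ coordinates. Norms are taken with respect to $\nu$, logarithms are natural, and $\Ent(w)=\int w\log w\,d\nu-\int w\,d\nu\,\log\int w\,d\nu$. Let $\Pi_k$ be the conditional expectation given the first $k$ coordinates, with $\Pi_k=\Id$ for $k\ge n$, and let $\Delta_j=\Pi_j-\Pi_{j-1}$. Our junta will always be $\Pi_kf$, after the coordinates have been numbered by decreasing influence.

A \textit{noise} is an exchangeable pair $(X,Y)$ of points of law $\nu$ such that the operator $Ku(x)=\E[u(Y)\mid X=x]$ commutes with every $\Pi_k$. Set
\[
Q(u)=\E|u(X)-u(Y)|^2=2\langle u,u-Ku\rangle .
\]
The only property required of the noise is that, for some $s,M>0$ and all real $u\in L^2$,
\begin{equation}\label{N}
\|u\|_2^2\le s\,Q(u)+M^2\|u\|_1^2 .
\end{equation}
This is a super-Poincar\'e inequality in the sense of \cite{Wan}. It extends to complex $u$ because $Q(|u|)\le Q(u)$.

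When $\nu$ is a product, let $E_j$ be integration in the $j$-th coordinate, and let $X^{(j)}$ be $X$ with that coordinate resampled. Then $\Delta_j=\Pi_j(\Id-E_j)$, so for every $1$-Lipschitz $\psi:\R\to\mathbb{C}$,
\begin{equation}\label{prod}
\|\Delta_j(\psi\circ f)\|_1\le\|\psi\circ f-E_j(\psi\circ f)\|_1\le\E|f(X)-f(X^{(j)})| .
\end{equation}

\subsection{The main lemma}

\begin{lemma}\label{key}
Let $(X,Y)$ be a noise satisfying \eqref{N}, and let $f\in L^1$ be real-valued. Assume that $\|\Delta_j(\psi\circ f)\|_1\le\Lambda/j$ for all $j\ge1$ and all $1$-Lipschitz $\psi:\R\to\mathbb{C}$. Then, for every $k\ge1$,
\begin{align}
\|f-\Pi_kf\|_2^2&\le s\,Q(f)+M^2\Lambda^2/k\qquad\text{if }f\in L^2,\label{L2}\\
\|f-\Pi_kf\|_1&\le2s\,\E|f(X)-f(Y)|+2M\Lambda/\sqrt k.\label{L1}
\end{align}
\end{lemma}

\begin{proof}
The $\Delta_j$ are mutually orthogonal projections commuting with $K$, so $\sum_jQ(\Delta_ju)=Q(u)$ for $u\in L^2$. Summing \eqref{N} over the functions $\Delta_ju$, $j>k$, gives
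\begin{equation}\label{sum}
\|u-\Pi_ku\|_2^2\le s\,Q(u)+M^2\sum_{j>k}\|\Delta_ju\|_1^2 .
\end{equation}
Since $\sum_{j>k}j^{-2}\le1/k$, the choice $u=f$ proves \eqref{L2}.

Now take $u=e^{\mathrm{i}\xi f}$ with $\xi>0$, so that $\|\Delta_ju\|_1\le\xi\Lambda/j$. Let $X'$ be a copy of $X$ with the same first $k$ coordinates, independent of $X$ given these coordinates. The left side of \eqref{sum} is
\[
1-\|\Pi_ku\|_2^2=\E\big[1-\cos\xi(f(X)-f(X'))\big],
\]
and is at most $1$. Hence, with $B=M\Lambda/\sqrt k$,
\[
\E\big[1-\cos\xi(f(X)-f(X'))\big]\le2s\,\E\big[1-\cos\xi(f(X)-f(Y))\big]+\min(1,B^2\xi^2).
\]
Integrate against $\frac2\pi\xi^{-2}d\xi$ on $(0,\infty)$. As $\frac2\pi\int_0^\infty(1-\cos\xi z)\,\xi^{-2}d\xi=|z|$, we get
\[
\E|f(X)-f(X')|\le2s\,\E|f(X)-f(Y)|+\tfrac4\pi B.
\]
The left side is at least $\|f-\Pi_kf\|_1$, because $\Pi_kf(X)=\E[f(X')\mid X]$.
\end{proof}

\section{The case of finite product spaces}\label{sec:prod}

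On a finite space, a logarithmic Sobolev inequality $\Ent(u^2)\le\gamma\,Q(u)$ implies \eqref{N} with
\begin{equation}\label{lsi}
s=\frac{\gamma}{2\log M},\qquad\text{for any }M>1.
\end{equation}
Indeed, if $\|u\|_2=1$, Jensen's inequality for the measure $u^2d\nu$ gives $\Ent(u^2)\ge-2\log\|u\|_1$. So either $M\|u\|_1\ge1$ or $sQ(u)\ge1$.

Let $\nu$ be a product of $n$ probability measures on finite sets, not a point mass. As in \cite{Bou}, put
\[
I_j(f)=\|f-E_jf\|_1,\qquad I(f)=\sum_jI_j(f),\qquad\mathcal{E}(u)=\sum_j\|u-E_ju\|_2^2,
\]
and let $\rho$ be the best constant in $\rho\,\Ent(u^2)\le2\mathcal{E}(u)$. It is at most the spectral gap \cite{DSC}, which is $1$. The next statement is \cite[Theorem 3.1]{Bou} without the logarithmic factor, under the normalization adopted in its proof.

\begin{theorem}
Let $f$ be real-valued with $\max_j\|f-E_jf\|_\infty\le1$, and let $0<\varepsilon\le1$. Then $f$ is within $\varepsilon$ in $L^2$ of a $k$-junta, where $k=\lceil\exp(8I(f)/(\rho\varepsilon^2))\rceil$.
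\end{theorem}

\begin{proof}
We may assume that $I=I(f)>0$. Let $Y=X^{(j)}$ for a uniformly chosen $j$. This is a noise with $Q=\frac2n\mathcal{E}$, so $\gamma=n/\rho$. Once the influences are in decreasing order, $I_j(f)\le I/j$, and \eqref{prod} allows $\Lambda=2I$. Moreover $\mathcal{E}(f)\le I$. By \eqref{L2} and \eqref{lsi} with $M=k^{1/4}$,
\[
\|f-\Pi_kf\|_2^2\le\frac{4I}{\rho\log k}+\frac{4I^2}{\sqrt k}\le\frac{\varepsilon^2}2+\frac{\rho^2\varepsilon^4}2\le\varepsilon^2,
\]
where we used $\sqrt k\ge(\log k)^2/8$.
\end{proof}

\section{The case of the slices}\label{sec:slice}

Let $\nu$ be uniform on $\{x\in\{0,1\}^n:\sum_jx_j=m\}$, where $0<m<n$. Let $\tau_{jl}$ exchange the coordinates $j$ and $l$, with $\tau_{jj}=\Id$, and put
\[
I_{jl}=\|f\circ\tau_{jl}-f\|_1,\qquad\Inf(f)=\frac1n\sum_{j<l}I_{jl},\qquad\omega=\log\frac{n^2}{m(n-m)}>1 .
\]
Let $Y$ be the image of $X$ under a uniform transposition. This is a noise, because $K$ commutes with all permutations of the coordinates and $\Pi_j$ is the average over the permutations of the last $n-j$. Lee and Yau \cite[Theorem 5]{LY} proved that $\Ent(u^2)\le C_0\,\omega\,(n-1)\,Q(u)$ with a universal constant $C_0$. Lemma~\ref{key} then applies directly, with no need for the orthogonal basis of \cite{Fil} used in \cite{Bou}.

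\begin{theorem}
For every real-valued $f$ on the slice and every $k\ge2$, there is a $k$-junta $g$ with $\|f-g\|_1\le C\,\omega\,\Inf(f)/\log k$, where $C$ is universal.
\end{theorem}

If $m/n$ is bounded away from $0$ and $1$, as is assumed in the proof of \cite[Theorem 4.4]{Bou}, then $e^{O(\Inf(f)/\varepsilon)}$ coordinates suffice for an error $\varepsilon$.

\begin{proof}
Number the coordinates so that $a_j=\frac1n\sum_lI_{jl}$ is nonincreasing. Then $a_j\le2\,\Inf(f)/j$. As in \cite{Wim,Fil}, the identity $\tau_{jl}=\tau_{jr}\tau_{lr}\tau_{jr}$ for distinct $j,l,r$ gives $I_{jl}\le2I_{jr}+I_{lr}$, and this inequality is trivial for $r\in\{j,l\}$. Averaging over $r$ shows that $I_{jl}\le3a_j$ for $l\ge j$.

A uniform permutation of the coordinates $j+1,\dots,n$, followed by $\tau_{jl}$ with $l$ uniform in $\{j,\dots,n\}$, is a uniform permutation of the coordinates $j,\dots,n$. Therefore
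\[
\Delta_ju=\frac1{n-j+1}\sum_{l=j}^n\Pi_j(u-u\circ\tau_{jl}).
\]
Thus $\|\Delta_j(\psi\circ f)\|_1\le3a_j$ for $1$-Lipschitz $\psi$, and we can take $\Lambda=6\,\Inf(f)$. Finally $\E|f(X)-f(Y)|=2\,\Inf(f)/(n-1)$. By \eqref{L1} and \eqref{lsi} with $M=k^{1/4}$,
\[
\|f-\Pi_kf\|_1\le\Big(\frac{8C_0\,\omega}{\log k}+\frac{12}{k^{1/4}}\Big)\Inf(f)\le\frac{8C_0\,\omega+24}{\log k}\,\Inf(f).\qedhere
\]
\end{proof}

\section{The continuous case}\label{sec:cont}

Let $\mu$ have a positive continuous density $\varphi$ on an open interval $J$, with distribution function $F:J\to(0,1)$, and let $\nu=\mu^{\otimes n}$. We use only the following property of $\mu$: there is $\kappa>0$ such that, for each $x\in J$,
\begin{equation}\label{iso}
a\sqrt{\log(e/a)}\le\kappa\,\varphi(x)\qquad\text{for at least one of }a=F(x),\ a=1-F(x).
\end{equation}

\begin{theorem}\label{cont}
Assume \eqref{iso}. Let $f\in L^1(\nu)$ be regular, with $I_1(f)\ge\dots\ge I_n(f)$. Then, for every $k\ge2$,
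\[
\|f-\Pi_kf\|_1\le\frac{12\,\kappa\,I(f)}{\sqrt{\log k}} .
\]
\end{theorem}

Fix $t\in(0,1]$. Let $U$ be uniform on $(0,1)$, and obtain $V$ by flipping each binary digit of $U$ independently with probability $t/2$. Let the pairs $(X_j,Y_j)$, $1\le j\le n$, be independent copies of $(F^{-1}(U),F^{-1}(V))$. The pair $(X,Y)$ is a noise, since $K$ acts on each coordinate separately and preserves $\mu$. For $t=1$, the points $X$ and $Y$ are independent.

Up to null sets, the digits identify $(J^n,\nu)$ with a countable product of fair bits, and $K$ with the usual noise operator $T_{1-t}$, which multiplies the Walsh functions of degree $d$ by $(1-t)^d$. Bonami's inequality \cite{Bon} (see \cite[Chapter 9]{OD}) states that $\|T_ru\|_2\le\|u\|_{1+r^2}$ for $0\le r\le1$. It passes from finitely many bits to countably many by martingale convergence. With $r=\sqrt{1-t}$ it reads
\begin{equation}\label{bonami}
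\langle u,Ku\rangle\le\|u\|_{2-t}^2 .
\end{equation}

\begin{lemma}\label{digits}
This noise satisfies \eqref{N} with $s=1$ and $M=e^{1/t}$. Under \eqref{iso}, every locally absolutely continuous $h:J\to\R$ satisfies
\begin{equation}\label{move}
\E|h(X_1)-h(Y_1)|\le2\kappa\sqrt t\int|h'|\,d\mu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\|u\|_2=1$, so that $\|u\|_{2-t}\le1$. By \eqref{bonami} and H\"older's inequality,
\[
\langle u,Ku\rangle\le\int|u|^{2-t}d\nu\le\|u\|_1^t.
\]
So either $\|u\|_1\ge e^{-1/t}$ or $Q(u)\ge2(1-1/e)\ge1$. This proves \eqref{N}.

Next, let $0<a<1$. Let $U_l$ have the first $l$ digits of $V$ and the remaining digits of $U$, so that $U_0=U$ and $U_l\to V$. If $U\le a<V$, then $U_{l-1}\le a<U_l$ for some $l\ge1$. This requires that digit $l$ be flipped and that $a-2^{-l}<U_{l-1}\le a$. Since $U_{l-1}$ is uniform and independent of that flip,
\[
\Pb(U\le a<V)\le\frac t2\sum_{l\ge1}\min(a,2^{-l})\le\frac t2\int_0^\infty\min(a,2^{-y})\,dy=\frac{t\,a\log(e/a)}{2\log2}.
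\]
The same probability is also at most $a$. Taking the geometric mean of the two bounds,
\[
\Pb(U\le a<V)\le a\sqrt{t\log(e/a)} .
\]
The pairs $(U,V)$, $(V,U)$ and $(1-U,1-V)$ have the same law, so we may use either value of $a$ in \eqref{iso}. This gives, for all $x\in J$,
\begin{equation}\label{cross}
\Pb(x\text{ lies between }X_1\text{ and }Y_1)\le2\kappa\sqrt t\,\varphi(x).
\end{equation}
Multiplying by $|h'(x)|$ and integrating over $J$ yields \eqref{move}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cont}]
Write $I=I(f)$. Applying \eqref{move} with $t=1$ in the $j$-th variable gives
\[
\E|f(X)-f(X^{(j)})|\le2\kappa I_j(f)\le2\kappa I/j.
\]
By \eqref{prod}, we can take $\Lambda=2\kappa I$. We also get $\|f-\Pi_kf\|_1\le\sum_{j>k}\|\Delta_jf\|_1\le2\kappa I$, which settles the case $\log k<4$.

Otherwise let $t=4/\log k$, so that $M=k^{1/4}$. Pass from $X$ to $Y$ one coordinate at a time. At step $j$ the other coordinates have law $\mu^{\otimes(n-1)}$ and are independent of $(X_j,Y_j)$, so \eqref{move} gives $\E|f(X)-f(Y)|\le2\kappa\sqrt t\,I$. By \eqref{L1} and $\log k\le\sqrt k$,
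\[
\|f-\Pi_kf\|_1\le4\kappa I\Big(\frac2{\sqrt{\log k}}+\frac1{k^{1/4}}\Big)\le\frac{12\,\kappa I}{\sqrt{\log k}}.\qedhere
\]
\end{proof}

Theorem~\ref{main} follows from Theorem~\ref{cont} and the next lemma. Isoperimetric bounds of this kind are well known in much greater generality \cite{BL,Led}, but on the line they can be checked by hand.

\begin{lemma}\label{tail}
Under either assumption of Theorem~\ref{main}, \eqref{iso} holds with $\kappa=4/\sqrt\rho$.
\end{lemma}

\begin{proof}
Fix $x$. As $v$ is convex, we may assume after a reflection that $\varphi=e^{-v}$ is nonincreasing on $[x,\infty)$. Let $a=1-F(x)$ and $z=\varphi(x)/(a\sqrt\rho)$. We must show that $\log(e/a)\le16z^2$.

(i) With $b=v'(x)\ge0$, we have $\varphi(y)\le\varphi(x)\,e^{-b(y-x)-\rho(y-x)^2/2}$ for all $y$. Integrating over $y>x$ gives $ab\le\varphi(x)$, that is, $b\le z\sqrt\rho$. Integrating over $\R$ then gives $1\le\varphi(x)\sqrt{2\pi/\rho}\,e^{z^2/2}$. Hence $e/a\le7z\,e^{z^2/2}\le e^{16z^2}$, since $7z\le1+49z^2/4\le e^{49z^2/4}$.

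(ii) Take $h=(F-F(x))_+$. Then $\int h'^2d\mu=\int_x^\infty\varphi^2d\mu\le a\,\varphi(x)^2$, while
\[
\Ent_\mu(h^2)=\int_0^ay^2\log(y^2)\,dy-\frac{a^3}3\log\frac{a^3}3=\frac{a^3}3\Big(\log\frac3a-\frac23\Big)\ge\frac{a^3}8\log\frac ea ,
\]
because $\log3-\frac23>\frac38$. The logarithmic Sobolev inequality now gives $\log(e/a)\le16z^2$.
\end{proof}

\noindent\textit{Remark (optimality).} Let $\mu$ be the standard Gaussian measure, $n=2k$ and $f(x)=\max_jx_j$, so that $I(f)=1$. If $g$ is a $k$-junta, say in the first $k$ coordinates, then $2\|f-g\|_1\ge\E|f(X)-f(X')|$, with $X'$ as in the proof of Lemma~\ref{key}. By the limit law for Gaussian maxima, $\sqrt{2\log k}\,(f(X)-f(X'))$ converges in law to $\max(G_1,G_2)-\max(G_1,G_3)$, where the $G_i$ are independent Gumbel variables. This limit is not almost surely zero, so Fatou's lemma gives $\|f-g\|_1\ge c/\sqrt{\log k}$ for large $k$, with a universal $c>0$.

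\medskip

\noindent\textit{Remark (the torus).} The uniform measure on $(0,1)$ satisfies \eqref{iso} with $\kappa=1$. Theorem~\ref{cont} thus shows that Austin's theorem for $C^1$ functions on the torus holds without a bound on $\|f-\int f\|_2$. This answers Question 2.7 in the arXiv version of \cite{Aus}.

\medskip

We end with monotone sets, for which no smooth approximation is needed. Following \cite{KMS}, the geometric influence $I_j(A)$ of a Borel set $A$ is the expected Minkowski content of its fiber in direction $j$. If $A$ is monotone, each fiber is empty, the whole line, or a half-line with endpoint $x$, and its content is respectively $0$, $0$ or $\varphi(x)$. Put $I(A)=\sum_jI_j(A)$. When $\varphi$ is $C^1$ with bounded derivative, $I(A)$ is the boundary measure of $A$ under uniform enlargement \cite[Proposition 1.3]{KMS}.

\begin{corollary}
Let $\mu$ be as in Theorem~\ref{main}, let $A\subset\R^n$ be a monotone Borel set and let $k\ge2$. There is a set $A'$ determined by $k$ coordinates such that $\mu^{\otimes n}(A\triangle A')\le96\,I(A)/\sqrt{\rho\log k}$.
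\end{corollary}

\begin{proof}
By \eqref{cross}, inequality \eqref{move} holds for the indicator of each fiber, with its content in place of $\int|h'|\,d\mu$. The proof of Theorem~\ref{cont} therefore applies to $f=\mathbf{1}_A$. The set $A'=\{\Pi_kf>1/2\}$ satisfies $|\mathbf{1}_A-\mathbf{1}_{A'}|\le2|f-\Pi_kf|$.
\end{proof}

\end{document}
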